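\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Imperfect Sorting and a Rule of Signs for Equilibria in Two-Good HARA Economies}
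\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loi and Matta have shown that a two-good exchange economy with a common HARA
Bernoulli utility has a single equilibrium when endowments are sorted by
patience. Their hypothesis involves only rankings. We ask how many equilibria
are compatible with rankings that are not sorted. We consider any curvature
$\gamma>2$, the range in which multiplicity occurs. In the non-homothetic case,
corner equilibria are not counted.

The answer rests on a rule of signs for net trades. Take any one equilibrium,
and let $d$ be the number of indices $k$ for which the $k$ least patient types
are, in total, net sellers of the first good. We prove that the economy has at
most $2d+1$ equilibria, however many types it contains. The bound is attained
for every possible set of such indices.

We then solve the ranking problem. Let $\ell$ be the largest distance, in the
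patience order, between two types whose endowments violate sorting. For any
strict rankings of the two endowments, the maximal number of equilibria over all
patience parameters, population masses and endowments with those rankings is
exactly $2\ell+1$. Moreover, any $2\ell+1$ prices can form the equilibrium set.
The sorting theorem is the case $\ell=0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An economist who computes or observes one competitive equilibrium would like to
know how many others the same economy may have. Sufficient conditions for
uniqueness settle the matter when they hold. When they fail, even for one pair of
agents in a large population, they usually give no information. Since individual
rationality leaves aggregate excess demand almost unrestricted
\citep{Debreu1974}, a graded answer can be expected only within a structured class
of economies.

We consider economies with two goods, $I$ patience types and a common Bernoulli
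utility. Number the types from the least to the most patient, and call the
endowments $(e_i,f_i)$ \emph{sorted} if
\begin{equation}\label{eq:sorting}
e_1\le\cdots\le e_I,\qquad f_1\ge\cdots\ge f_I .
\end{equation}
\citet[Proposition~5]{GeanakoplosWalsh2018} proved that sorting implies uniqueness
under CRRA utility. The work closest to ours is that of \citet{LoiMatta2026}. Building
on \citep{LoiMatta2022,LoiMatta2024}, they obtain the same conclusion for HARA utility,
for every $I$ and every curvature $\gamma>1$. They write market clearing as
\begin{equation}\label{eq:intro-AB}
A(r)-r^\theta B(r)=0,\qquad \theta=\frac1{\gamma-1},
\end{equation}
where $r$ is a power of the price and $A$, $B$ are polynomials of degree $I-1$ with
positive coefficients. Sorting orders the ratios of these coefficients, and $A/B$
is then monotone.

Without sorting, $A/B$ need not be monotone. Descartes' rule of signs, which
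\citet{LoiMatta2022} use to prove uniqueness for $\gamma\le I/(I-1)$, can still be applied
to \eqref{eq:intro-AB}. For $\gamma>2$, however, the $2I$ terms alternate in sign in every
economy. The rule then returns the bound $2I-1$ whether the endowments are sorted,
almost sorted or arbitrary.

Other recent criteria restrict magnitudes instead of rankings. \citet{Won2023}
bounds individual endowment ratios in CRRA economies, and \citet{CaoWang2026} bound
the dispersion of tastes and endowments in CES economies with many goods; see
\citet{TodaWalsh2024} for a survey. These are criteria for uniqueness, and they do
not count equilibria when they fail. On the side of multiplicity,
\citet{TodaWalsh2017} and \citet{GauthierKehoeQuintin2022} construct examples, while
\citet{KublerSchmedders2010} bound the number of equilibria of semi-algebraic
economies by computer algebra.

Condition \eqref{eq:sorting} stands out among these criteria because it is purely
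ordinal. It singles out one of the $(I!)^2$ ways in which two endowments can be
strictly ranked against patience. This suggests a question that, to our knowledge,
has not been asked: \emph{how many equilibria does each of the other rankings allow?}

\medskip
\noindent\textbf{Main contribution.}
Let $\gamma>2$. As in \citep{LoiMatta2026}, we use the interior demand formula, so that
corner equilibria, which can arise only in the non-homothetic case, are not counted
(Remark~\ref{rem:corners}). Think of the first good as present consumption, and let
$z_i(p)$ be the net purchase of that good by type $i$. We say that the \emph{cut} between
types $k$ and $k+1$ is \emph{reversed} at $p$ if
\[
z_1(p)+\cdots+z_k(p)<0,
\]
that is, if the less patient side of the cut lends to the more patient side. Let
$d(p)$ be the number of reversed cuts. Our first result (Theorem~\ref{thm:rule}) is that
\begin{equation}\label{eq:intro-rule}
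\#\{\text{equilibria}\}\le 2\,d(p_0)+1
\qquad\text{for every equilibrium price }p_0 .
\end{equation}
Thus the direction of credit at a single equilibrium limits the whole equilibrium
set. Using the bound requires no knowledge of the endowments or of the numerical
values of the preference parameters. It is attained for every set of reversed cuts
(Theorem~\ref{thm:patterns}).

Our second result answers the question about rankings. Define the \emph{sorting defect}
\begin{equation}\label{eq:defect}
\ell:=\max\{\,j-i:\ i<j,\ \text{and}\ e_i>e_j\ \text{or}\ f_i<f_j\,\},
\qquad \max\emptyset:=0 .
\end{equation}
For any strict rankings of $(e_i)$ and $(f_i)$, the maximal number of equilibria, as
patience parameters, population masses and endowments vary subject to those
rankings, is exactly
\[
2\ell+1
\]
(Theorem~\ref{thm:exact}). Only the length of the longest violation matters. The number
of violations and the value of $\gamma>2$ play no role. For example, if arbitrarily many
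disjoint pairs of neighbours in a sorted economy swap endowments, the resulting
economy has at most three equilibria.

To prove \eqref{eq:intro-rule}, we factor the known equilibrium out of excess demand
and write the quotient as an integral over patience levels. Between two consecutive
types, the density is a constant, proportional to the credit flow across the cut,
plus a positive U-shaped function. A reversed cut therefore contributes at most two
sign changes, and any other cut contributes none.

Several ingredients are classical. The passage from sign changes to zeros is the
variation-diminishing property of totally positive kernels \citep{Karlin1968}. Bounding
roots through partial sums goes back to \citet{Laguerre1883}, and is known in economics
from the criterion of \citet{Norstrom1972} for internal rates of return. The economies
that attain $2\ell+1$ are built from multipoint Pad\'e approximants of a Markov function
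\citep{GoncharLopez1978}. Finally, the case $d(p_0)=0$ is related to the covariance
arguments of \citet{GeanakoplosWalsh2018} and \citet{Jerison1999}. Those arguments sign the
slope of excess demand, and to give uniqueness they must apply at every equilibrium,
whereas \eqref{eq:intro-rule} uses only one. We prove the classical facts in the form needed.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:rule} establishes the rule of
signs and its sharpness. Section~\ref{sec:rankings} determines the maximal number of
equilibria for each ranking and gives two examples. Section~\ref{sec:econ} interprets the
results, and Section~\ref{sec:conclusion} discusses their scope.

\section{The economy and its net trades}\label{sec:model}

\subsection{Primitives}

Type $i\in\{1,\dots,I\}$ has mass $n_i>0$. Each of its members owns $(e_i,f_i)\in\R_+^2$ and has
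utility
\[
u_H(x)+\beta_i u_H(y),
\qquad
u_H(x)=\frac{\gamma}{1-\gamma}\Bigl(b+\frac a\gamma x\Bigr)^{1-\gamma},
\]
where $a>0$, $b\ge0$, $\gamma>1$ and $0<\beta_1<\cdots<\beta_I$. The model of \citep{LoiMatta2026} has
$n_i=1$ for all $i$. Following the notation of that paper, put
\[
\eps:=\frac1\gamma,\qquad \sigma_i:=\beta_i^\eps,\qquad h:=\frac b{a\eps},\qquad
E_i:=e_i+h,\qquad F_i:=f_i+h,
\]
and assume $E_i,F_i>0$. Good $y$ is the num\'eraire, good $x$ has price $p>0$, and
\[
r:=p^{1-\eps},\qquad \theta:=\frac1{\gamma-1},\qquad\text{so that}\quad p^\eps=r^\theta .
\]
A price $p_k$ always corresponds to $r_k=p_k^{1-\eps}$.

\subsection{Individual and aggregate excess demand}

Define
\begin{equation}\label{eq:wq}
w_i:=n_i\sigma_iE_i,\qquad q_i:=\frac{F_i}{\sigma_iE_i},\qquad v_i:=w_iq_i=n_iF_i .
\end{equation}

\begin{lemma}[Net trades]\label{lem:trades}
If consumption ranges over the domain $x,y>-h$ of the utility function, the total net
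purchase of good $x$ by type $i$ is
\begin{equation}\label{eq:z}
z_i(p)=r^{-\theta}\,\frac{w_i(q_i-r^\theta)}{r+\sigma_i}.
\end{equation}
\end{lemma}

\begin{proof}
In the variables $X=x+h$ and $Y=y+h$, the budget constraint is $pX+Y=pE_i+F_i$ and the
first-order condition is $Y=\sigma_ip^\eps X$. Hence
\begin{equation}\label{eq:XY}
X=\frac{pE_i+F_i}{p+\sigma_ip^\eps},\qquad Y=\sigma_ip^\eps X .
\end{equation}
Now compute $n_i(X-E_i)$, using $p+\sigma_ip^\eps=r^\theta(r+\sigma_i)$.
\end{proof}

Type $i$ buys good $x$ below its \emph{autarky price} $q_i^\gamma$ and sells above it. By an
\emph{equilibrium} we mean a positive zero of $Z:=\sum_iz_i$. It is \emph{regular} if the zero is
simple. The zeros of $Z$ correspond, with their multiplicities, to those of
\begin{equation}\label{eq:Phi}
\Phi(r):=r^\theta Z(p)=\cA(r)-r^\theta\cB(r),
\qquad
\cA(r):=\sum_{i=1}^I\frac{v_i}{r+\sigma_i},
\quad
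\cB(r):=\sum_{i=1}^I\frac{w_i}{r+\sigma_i}.
\end{equation}
Multiplying $\cA$ and $\cB$ by $\prod_i(r+\sigma_i)$ gives the polynomials $A$ and $B$ of
\eqref{eq:intro-AB}. An equilibrium exists because $\Phi$ is positive for small $r$ and
negative for large $r$.

\begin{remark}[Nonnegative consumption]\label{rem:corners}
For $b=0$, the zeros of $Z$ are exactly the competitive equilibrium prices. For $b>0$ this
remains true on the consumption set of Lemma~\ref{lem:trades}. If instead one imposes
$x,y\ge0$, every equilibrium with strictly positive consumption is a zero of $Z$ and has the
trades \eqref{eq:z}. Our upper bounds then hold with ``equilibrium'' read as ``interior
equilibrium''. Our attainment results hold under either convention, by
Lemma~\ref{lem:realize} below.
\end{remark}

\begin{remark}[The relevant curvature range]\label{rem:low}
The elasticities of $\cA$ and $\cB$ are weighted averages of the numbers
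$-r/(r+\sigma_i)\in(-1,0)$, so the elasticity of $\cA/\cB$ is less than one. If $1<\gamma\le2$, then
$\theta\ge1$, and $\Phi$ has only one zero. There is nothing to count in that range.
\end{remark}

From now on we assume
\[
\gamma>2,\qquad\text{equivalently}\qquad 0<\theta<1 .
\]
The next lemma lets us construct economies directly in the coordinates \eqref{eq:wq}.

\begin{lemma}[Realization]\label{lem:realize}
Let $0<\sigma_1<\cdots<\sigma_I$ and positive numbers $w_i,q_i,n_i$ be given. For $\lambda>0$ put
\[
\beta_i=\sigma_i^\gamma,\qquad E_i=\frac{\lambda w_i}{n_i\sigma_i},\qquad F_i=\frac{\lambda w_iq_i}{n_i}.
\]
The resulting net trades are $\lambda$ times those in \eqref{eq:z}. If $\lambda$ is large, all $e_i$ and
$f_i$ are positive, and imposing $x,y\ge0$ changes neither the equilibrium prices nor the
equilibrium trades.
\end{lemma}

\begin{proof}
Only the last assertion needs proof. The autarky prices do not depend on $\lambda$. Outside the
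compact interval that they span, all types trade strictly in the same direction. This is so
with or without the constraints, since the endowments are interior. On that interval, the
quantities \eqref{eq:XY} are positive, continuous in $p$ and proportional to $\lambda$. They
therefore exceed $h$ when $\lambda$ is large, and the constraints do not bind.
\end{proof}

\section{A rule of signs for equilibria}\label{sec:rule}

\begin{definition}[Reversed cuts]\label{def:cuts}
Let $C_k(p):=z_1(p)+\cdots+z_k(p)$, with $C_0:=0$. The cut $k\in\{1,\dots,I-1\}$ is
\emph{reversed} at $p$ if $C_k(p)<0$. The number of reversed cuts at $p$ is denoted by $d(p)$.
\end{definition}

The proof of the rule combines an integral representation of excess demand with a bound on
the number of zeros of such integrals.

\subsection{An integral representation}

Fix a price $p_0$. We start from the beta integral
\begin{equation}\label{eq:beta}
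r^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{r}{r+t}\,t^{\theta-1}\dd t,
\qquad r>0 .
\end{equation}
Subtracting its value at $r_0$ gives
\begin{equation}\label{eq:M}
r^\theta-r_0^\theta=(r-r_0)M(r),
\qquad
M(r):=\int_0^\infty\frac{m(t)}{r+t}\dd t,
\qquad
m(t):=\frac{\sin\pi\theta}{\pi}\,\frac{t^\theta}{r_0+t}>0 .
\end{equation}
For $s>0$ different from all the $\sigma_i$, define
\begin{align}
K(s)&:=r_0^\theta\sum_{i:\,\sigma_i<s}z_i(p_0),\label{eq:K}\\
\omega(s)&:=\sum_{i:\,\sigma_i<s}w_i\int_s^\infty\frac{m(t)}{t-\sigma_i}\dd t
+\sum_{i:\,\sigma_i>s}w_i\int_0^s\frac{m(t)}{\sigma_i-t}\dd t .\label{eq:omega}
\end{align}
The integrals converge because $\theta<1$. On the interval $(\sigma_k,\sigma_{k+1})$, the function $K$
is constant and equal to $r_0^\theta C_k(p_0)$.

\begin{proposition}[Excess demand as an integral over patience]\label{prop:representation}
For every $r>0$,
\begin{equation}\label{eq:representation}
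\Phi(r)=\Phi(r_0)+(r_0-r)\int_0^\infty\frac{K(s)+\omega(s)}{(r+s)^2}\dd s,
\end{equation}
and the integral converges absolutely.
\end{proposition}

\begin{proof}
Put $\zeta_i:=r_0^\theta z_i(p_0)$. Then $\sum_i\zeta_i=\Phi(r_0)$ and $w_i(q_i-r_0^\theta)=\zeta_i(r_0+\sigma_i)$.
By \eqref{eq:M},
\begin{align}
\Phi(r)&=\sum_i\zeta_i\frac{r_0+\sigma_i}{r+\sigma_i}-(r^\theta-r_0^\theta)\cB(r)\notag\\
&=\Phi(r_0)+(r_0-r)\Bigl[\sum_i\frac{\zeta_i}{r+\sigma_i}+M(r)\cB(r)\Bigr].\label{eq:bracket}
\end{align}
Since $1/(r+\sigma_i)=\int_{\sigma_i}^\infty(r+s)^{-2}\dd s$, the sum in the bracket equals
$\int_0^\infty K(s)(r+s)^{-2}\dd s$, with $K$ bounded.

For the second term, note that for $t\ne\sigma_i$,
\[
\frac1{(r+\sigma_i)(r+t)}
=\frac1{|t-\sigma_i|}\int_{\min(t,\sigma_i)}^{\max(t,\sigma_i)}\frac{\mathrm ds}{(r+s)^2}.
\]
Multiply by $w_im(t)$, integrate over $t>0$ and sum over $i$. All terms are nonnegative, so the
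order of integration may be exchanged. A point $s>\sigma_i$ lies between $\sigma_i$ and $t$ when $t>s$,
and a point $s<\sigma_i$ does so when $t<s$. We obtain
\[
M(r)\cB(r)=\int_0^\infty\frac{\omega(s)}{(r+s)^2}\dd s,
\]
which completes the proof.
\end{proof}

The essential point is that $\omega$, although it depends on all the types, cannot oscillate
between two consecutive ones.

\begin{lemma}[Shape of the density]\label{lem:shape}
The function $\omega$ is positive. It is strictly increasing on $(0,\sigma_1)$. On each interval
$(\sigma_k,\sigma_{k+1})$ it is first strictly decreasing and then strictly increasing.
\end{lemma}

\begin{proof}
Positivity is clear from \eqref{eq:omega}. Differentiation gives
\[
\omega'(s)=m(s)\sum_{i=1}^I\frac{w_i}{\sigma_i-s}.
\]
The sum is positive for $s<\sigma_1$. Its derivative is $\sum_iw_i(\sigma_i-s)^{-2}>0$, so on
$(\sigma_k,\sigma_{k+1})$ it increases strictly from $-\infty$ to $+\infty$.
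\end{proof}

\subsection{Counting zeros}

The following lemma is a classical instance of variation diminution \citep{Karlin1968}.

\begin{lemma}[Sign changes bound zeros]\label{lem:vd}
Let $c\in\R$ and $\alpha>0$. Let $g$ be a measurable function on $(c,\infty)$, not almost
everywhere zero, such that
\[
G(r):=\int_c^\infty\frac{g(s)}{(r+s)^\alpha}\dd s
\]
converges absolutely for $r>-c$. Suppose that there are $s_1,\dots,s_N\ge c$ with
$g(s)\prod_{j=1}^N(s-s_j)\ge0$ almost everywhere. Then $G$ has at most $N$ zeros in
$(-c,\infty)$, counted with multiplicity.
\end{lemma}

\begin{proof}
We use induction on $N$, for all $\alpha$ at once. If $N=0$, then $G>0$. Let $N\ge1$. By dominated
convergence, $G$ is smooth and
\[
\frac{\mathrm d}{\mathrm dr}\bigl[(r+s_N)^\alpha G(r)\bigr]
=\alpha(r+s_N)^{\alpha-1}\int_c^\infty\frac{g(s)(s-s_N)}{(r+s)^{\alpha+1}}\dd s .
\]
The last integral converges absolutely, because $|s-s_N|/(r+s)$ is bounded in $s$. By the
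induction hypothesis it has at most $N-1$ zeros, counted with multiplicity. Since $r+s_N>0$,
Rolle's theorem gives the claim.
\end{proof}

\begin{theorem}[Rule of signs]\label{thm:rule}
Let $\gamma>2$, and let $p_0$ be any equilibrium, that is, any zero of $Z$. Then $Z$ has at most
$2d(p_0)+1$ positive zeros, counted with multiplicity.
\end{theorem}

\begin{proof}
Let $g:=K+\omega$. Since $Z(p_0)=0$, the function $K$ vanishes on $(0,\sigma_1)$ and on
$(\sigma_I,\infty)$, so $g>0$ there. If the cut $k$ is not reversed, then $g>0$ on $(\sigma_k,\sigma_{k+1})$
as well. If it is reversed, Lemma~\ref{lem:shape} shows that the subset of $(\sigma_k,\sigma_{k+1})$ on
which $g<0$ is an open interval or is empty.

Hence $\{g<0\}$ is a union of at most $d(p_0)$ disjoint bounded open intervals. List the two
endpoints of each of them as $s_1,\dots,s_N$, with $N\le2d(p_0)$. The product $\prod_j(s-s_j)$ is
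negative on these intervals and nonnegative elsewhere. By Lemma~\ref{lem:vd}, the function
$G(r)=\int_0^\infty g(s)(r+s)^{-2}\dd s$ has at most $2d(p_0)$ positive zeros. By
Proposition~\ref{prop:representation}, $\Phi(r)=(r_0-r)G(r)$.
\end{proof}

\begin{corollary}[Uniqueness from one equilibrium]\label{cor:unique}
If no cut is reversed at some equilibrium, that equilibrium is regular and unique. If there
are $N$ equilibria, at least $(N-1)/2$ cuts are reversed at every one of them.
\end{corollary}

The representation also gives information at prices that do not clear the market.

\begin{proposition}[Test at a trial price]\label{prop:trial}
Let $\gamma>2$ and $p_0>0$. Let $d^+(p_0)$ be the number of $k\in\{1,\dots,I-1\}$ for which
$z_{k+1}(p_0)+\cdots+z_I(p_0)>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The number of zeros of $Z$ above $p_0$ is at most $2d^+(p_0)$ if $Z(p_0)\le0$, and at most
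$2d^+(p_0)+1$ otherwise.
\item The number of zeros of $Z$ below $p_0$ is at most $2d(p_0)$ if $Z(p_0)\ge0$, and at most
$2d(p_0)+1$ otherwise.
\end{enumerate}
\end{proposition}

\begin{proof}
Extend $K$ and $\omega$ by zero to $(-r_0,0]$, and let $g:=K+\omega-\Phi(r_0)$. For $r>r_0$ we have
$\int_{-r_0}^\infty(r+s)^{-2}\dd s=1/(r-r_0)$, so \eqref{eq:representation} becomes
\[
\Phi(r)=(r_0-r)\int_{-r_0}^\infty\frac{g(s)}{(r+s)^2}\dd s .
\]
On $(\sigma_I,\infty)$ we have $g=\omega>0$. On $(\sigma_k,\sigma_{k+1})$ we have
$g=\omega-r_0^\theta\sum_{i>k}z_i(p_0)$. To the right of $\sigma_1$, the set $\{g<0\}$ therefore consists
of at most $d^+(p_0)$ bounded intervals. On $(-r_0,\sigma_1)$, the function $g$ is nondecreasing
and starts from $-\Phi(r_0)$. If $Z(p_0)\le0$, it is nonnegative there. Otherwise it is negative
exactly on an initial interval, and we add the right endpoint of that interval to the list of
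endpoints. Lemma~\ref{lem:vd} with $c=-r_0$ proves (i).

Exchanging the two goods replaces $p$ by $1/p$, $\beta_i$ by $1/\beta_i$ and $z_i$ by $-pz_i$, and it
reverses the order of the types. This turns (i) into (ii).
\end{proof}

\subsection{Sharpness for every set of cuts}

Knowing which cuts are reversed, and not only how many, does not improve the bound.

\begin{theorem}[Every pattern attains the bound]\label{thm:patterns}
Fix $\gamma>2$, $a>0$, $b\ge0$, masses $n_1,\dots,n_I$ and a set $D\subseteq\{1,\dots,I-1\}$. There are
patience parameters and positive endowments for which the economy has exactly $2|D|+1$
equilibria, and $D$ is the set of reversed cuts at one of them.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:realize} it suffices to choose the $\sigma_i$, $w_i$ and $q_i$.

\emph{Step 1.} We claim that for every $d\ge0$ there is an economy with $d+1$ types and $2d+1$
distinct equilibria, one of which satisfies
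\begin{equation}\label{eq:slack}
C_i(p_0)+\frac{w_i}{r_0+\sigma_i}>0,\qquad i=1,\dots,d+1 .
\end{equation}
For $i=d+1$ the inequality is automatic, since $C_{d+1}(p_0)=0$. In particular the claim holds
for $d=0$. Note also that, by Theorem~\ref{thm:rule}, such an economy has no further equilibria,
all its equilibria are regular, and all $d$ cuts are reversed at each of them.

Suppose that the claim holds for $d$. Surround the zeros of $\Phi$ by disjoint compact intervals,
taking the one around $r_0$ so small that \eqref{eq:slack} holds at all the corresponding prices.
The function $\Phi$ has opposite signs at the two ends of each interval, and it is negative at
the last endpoint. Choose $\delta>0$ so small that $\Phi+\delta$ has the same signs at all the endpoints.
Because $\theta<1$, we have $\Phi(r)\to0$ as $r\to\infty$. Hence $\Phi(r_*)+\delta>0$ for some $r_*$ to the
right of all the intervals.

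Add a type with $(\sigma,q,w)=(S,S,\delta)$, where $S>\sigma_{d+1}$. Its contribution to $\Phi$ is
$\delta(S-r^\theta)/(r+S)$, which tends to $\delta$ for each $r$ as $S\to\infty$. For large $S$, the new function
has the same signs as $\Phi+\delta$ at the endpoints and at $r_*$, and it is negative for large $r$. It
therefore has a zero in each interval and two more zeros to their right. At the zero in the
interval around $r_0$, the inequalities \eqref{eq:slack} for $i\le d+1$ still hold, because they
involve only the old types. The claim follows by induction.

\emph{Step 2.} Take the economy of Step~1 with $d=|D|$. The cuts in $D$ divide $\{1,\dots,I\}$ into
$d+1$ groups of consecutive indices. Give all members of the $i$th group the parameter $\sigma_i$,
and divide $v_i$ and $w_i$ among them in positive shares. By \eqref{eq:Phi}, this leaves $\Phi$
unchanged. The partial sums of trades at the cuts in $D$ are also unchanged, and so they are
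negative at $p_0$.

Let the first member of the $i$th group receive almost all of $v_i$, and the last member almost
all of $w_i$. The partial sum at any cut inside that group is then as close as we wish to
\[
C_{i-1}(p_0)+\frac{r_0^{-\theta}v_i}{r_0+\sigma_i}=C_i(p_0)+\frac{w_i}{r_0+\sigma_i},
\]
which is positive by \eqref{eq:slack}. Finally, perturb the patience parameters so that they
increase strictly. For a small perturbation, the $2d+1$ regular equilibria persist, and so do the
strict signs of all partial sums at the continuation of $p_0$. Theorem~\ref{thm:rule} excludes any
other equilibrium.
\end{proof}

\section{The sorting defect determines the maximal number of equilibria}\label{sec:rankings}

We now pass from trades to primitives. Alongside the defect $\ell$ of \eqref{eq:defect}, consider its
analogue for autarky prices,
\begin{equation}\label{eq:defect-q}
\ell_q:=\max\{\,j-i:\ i<j,\ q_i<q_j\,\},\qquad\max\emptyset:=0 .
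\end{equation}

\begin{proposition}[The defect bounds the number of reversed cuts]\label{prop:defect}
At every equilibrium $p_0$ we have $d(p_0)\le\ell_q\le\ell$. Consequently $Z$ has at most
$2\ell_q+1\le2\ell+1$ positive zeros, counted with multiplicity.
\end{proposition}

\begin{proof}
If $i<j$, $e_i\le e_j$ and $f_i\ge f_j$, then $q_i>q_j$ by \eqref{eq:wq}. Hence $\ell_q\le\ell$.

Suppose that $d(p_0)\ge1$, and let $k\le k'$ be the first and the last reversed cut. Since
$C_k(p_0)<0$, some type $i\le k$ sells good $x$. Since $C_{k'}(p_0)<0=Z(p_0)$, some type $j\ge k'+1$
buys it. Then $q_i<r_0^\theta<q_j$, and so $\ell_q\ge j-i\ge k'-k+1\ge d(p_0)$. The last assertion follows
from Theorem~\ref{thm:rule}.
\end{proof}

To attain this bound we make $\cA/\cB$ interpolate $r^\theta$. The construction uses a block of
consecutive types whose first and last members violate sorting. It places no restriction on the
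ranks of the members in between.

\begin{lemma}[Rational interpolation]\label{lem:pade}
Let $0<\theta<1$ and $d\ge1$, and let $r_0,\dots,r_{2d}$ be distinct positive numbers. There is a
function
\begin{equation}\label{eq:R}
R(r)=R_0+\sum_{j=1}^d\frac{\alpha_jr}{r+\tau_j},
\qquad R_0>0,\quad\alpha_j>0,\quad0<\tau_1<\cdots<\tau_d,
\end{equation}
such that $R(r_k)=r_k^\theta$ for $k=0,\dots,2d$.
\end{lemma}

\begin{proof}
Let $m$ and $M$ be as in \eqref{eq:M}, and let $W(t):=\prod_{k=1}^{2d}(r_k+t)$. The positive weight
$m/W$ on $(0,\infty)$ has finite moments up to order $2d-1$. This suffices for Gaussian quadrature
with $d$ nodes, whose construction we recall. There is a monic polynomial $P$ of degree $d$ that is
orthogonal to all polynomials of lower degree. It changes sign at $d$ points $0<\tau_1<\cdots<\tau_d$,
since otherwise its product with some nonzero polynomial of lower degree would have constant sign
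on $(0,\infty)$. Division by $P$ and Lagrange interpolation give numbers $\kappa_j$ with
\begin{equation}\label{eq:gauss}
\int_0^\infty Q(t)\frac{m(t)}{W(t)}\dd t=\sum_{j=1}^d\kappa_jQ(\tau_j)
\qquad\text{whenever }\deg Q\le2d-1 .
\end{equation}
Taking for $Q$ the squares of the Lagrange polynomials shows that $\kappa_j>0$.

Put $c_j:=\kappa_jW(\tau_j)$ and $M_d(r):=\sum_jc_j/(r+\tau_j)$. The choice $Q(t)=W(t)/(r_k+t)$ gives
$M(r_k)=M_d(r_k)$ for $k=1,\dots,2d$. By \eqref{eq:M}, the function
\[
R(r):=r_0^\theta+(r-r_0)M_d(r)
\]
agrees with $r^\theta$ at $r_0,\dots,r_{2d}$. It has the form \eqref{eq:R}, with
$\alpha_j=c_j(1+r_0/\tau_j)>0$ and $R_0=r_0^\theta-r_0M_d(0)$.

It remains to show that $R_0>0$. Apply \eqref{eq:gauss} to the polynomial
$Q(t)=\bigl[W(t)-W(0)P(t)^2/P(0)^2\bigr]/t$. This yields
\[
M_d(0)=\int_0^\infty\frac{m(t)}t\dd t
-\frac{W(0)}{P(0)^2}\int_0^\infty\frac{P(t)^2\,m(t)}{t\,W(t)}\dd t
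<\int_0^\infty\frac{m(t)}t\dd t=r_0^{\theta-1},
\]
where the last equality is \eqref{eq:beta}.
\end{proof}

We set $\tau_0:=0$ and $\tau_{d+1}:=\infty$.

\begin{lemma}[A block of types produces prescribed equilibria]\label{lem:block}
Let $R$ be as in Lemma~\ref{lem:pade}. Let $0<\sigma_1<\cdots<\sigma_I$ and $\bar q_1,\dots,\bar q_I>0$.
Suppose that a block $J=\{i_0,\dots,i_0+d\}\subseteq\{1,\dots,I\}$ satisfies
\[
\sigma_{i_0+j}\in(\tau_j,\tau_{j+1})\quad(j=0,\dots,d),
\qquad
\bar q_i=R(-\sigma_i)\quad(i\in J).
\]
Then there are positive vectors $w$ and $q$, with $q$ arbitrarily close to $\bar q$, for which
$\Phi(r_k)=0$ for $k=0,\dots,2d$.
\end{lemma}

\begin{proof}
Expand in partial fractions:
\[
\cB_J(r):=\frac{\prod_{j=1}^d(r+\tau_j)}{\prod_{i\in J}(r+\sigma_i)}
=\sum_{i\in J}\frac{\bar w_i}{r+\sigma_i},
\qquad
\bar w_i=\frac{\prod_{j=1}^d(\tau_j-\sigma_i)}{\prod_{k\in J\setminus\{i\}}(\sigma_k-\sigma_i)} .
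\]
The numerator and the denominator of $\bar w_i$ each have $i-i_0$ negative factors, so $\bar w_i>0$.
The rational function $R\,\cB_J$ vanishes at infinity. Its only poles are the simple poles $-\sigma_i$,
$i\in J$, with residues $\bar v_i:=\bar w_i\bar q_i$. Since $R(r_k)=r_k^\theta$, the vector $(\bar v,\bar w)$ lies
in the kernel of the linear map
\[
T:\R^{2d+2}\to\R^{2d+1},\qquad
T(v,w):=\Bigl(\sum_{i\in J}\frac{v_i-w_ir_k^\theta}{r_k+\sigma_i}\Bigr)_{k=0,\dots,2d}.
\]

We show that $T$ is onto. Let $T(v,w)=0$, and put $U(r)=\sum_{i\in J}v_i/(r+\sigma_i)$ and
$V(r)=\sum_{i\in J}w_i/(r+\sigma_i)$. Then
\[
\bigl(U(r)-R(r)V(r)\bigr)\prod_{i\in J}(r+\sigma_i)\prod_{j=1}^d(r+\tau_j)
\]
is a polynomial of degree at most $2d$ with $2d+1$ zeros, so $U=RV$. At each $-\tau_j$, the function
$R$ has a pole and $U$ does not. Hence $V$ vanishes at these $d$ points, and it is a constant multiple
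of $\cB_J$. The kernel of $T$ is thus one-dimensional, and $T$ is onto.

For $i\notin J$ put $(v_i,w_i):=\delta(\bar q_i,1)$, with $\delta>0$. These types contribute $\delta\xi$ to the
vector $(\Phi(r_k))_k$, where $\xi$ does not depend on $\delta$. Choose $\eta$ with $T\eta=-\xi$, and assign
$(\bar v,\bar w)+\delta\eta$ to the block. Then $\Phi(r_k)=0$ for all $k$. For small $\delta$ all coordinates are
positive, and $q_i=v_i/w_i\to\bar q_i$ as $\delta\to0$.
\end{proof}

A vector $x\in\R^I$ has the \emph{strict ranking} $\pi$, a permutation of $\{1,\dots,I\}$, if $x_i<x_j$
exactly when $\pi(i)<\pi(j)$. The number $\ell$ depends only on the rankings of $e$ and $f$, and
$\ell_q$ depends only on the ranking of $q$.

\begin{theorem}[The exact maximum for every ranking]\label{thm:exact}
Fix $I\ge2$, $\gamma>2$, $a>0$ and $b\ge0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\pi_e$ and $\pi_f$ be strict rankings of the two endowments, with defect $\ell$. In every
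economy with these rankings, $Z$ has at most $2\ell+1$ positive zeros. Given any $2\ell+1$ distinct
positive prices, there are patience parameters, masses and positive endowments with these rankings
for which the equilibria are exactly the given prices.
\item The same statements hold for a strict ranking $\pi_q$ of the autarky prices, with $\ell_q$ in
place of $\ell$. In this case the masses may be fixed in advance.
\end{enumerate}
In the economies that attain the bound, all equilibria are regular.
\end{theorem}

\begin{proof}
Write $d=\ell$ in case (i) and $d=\ell_q$ in case (ii). By Proposition~\ref{prop:defect}, it is enough
to find an economy with the required rankings in which $\Phi$ vanishes at the given points
$r_0,\dots,r_{2d}$. That proposition then excludes further zeros and multiple zeros.

If $d=0$, take any positive data $\sigma_i,E_i,F_i$ with the required rankings. Multiply all the $F_i$ by
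the constant that makes $\cA(r_0)=r_0^\theta\cB(r_0)$, and then rescale as in Lemma~\ref{lem:realize}.
Neither step changes the rankings.

Let $d\ge1$, and take $R$ from Lemma~\ref{lem:pade}. The function
\[
\rho(s):=R(-s)=R_0-\sum_{j=1}^d\frac{\alpha_js}{\tau_j-s}
\]
is continuous on each interval $(\tau_j,\tau_{j+1})$. It tends to $R_0>0$ as $s\downarrow0$. For $1\le j\le d$,
it tends to $-\infty$ as $s\uparrow\tau_j$ and to $+\infty$ as $s\downarrow\tau_j$. Hence there is $L>1$ such that each
of the two functions $\rho(s)$ and $s\rho(s)$ takes
\begin{equation}\label{eq:ranges}
\begin{aligned}
&\text{every value in }(0,1/L]&&\text{on }(0,\tau_1),\\
&\text{every positive value}&&\text{on }(\tau_j,\tau_{j+1}),\quad1\le j\le d-1,\\
&\text{every value in }[L,\infty)&&\text{on }(\tau_d,\infty).
\end{aligned}
\end{equation}
Let $i_0$ and $j_0=i_0+d$ be a pair at which the defect is attained, and let $J=\{i_0,\dots,j_0\}$.

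\emph{Case (ii).} Put $\bar q_i:=L^{2\pi_q(i)-2\pi_q(i_0)-1}$. This vector has ranking $\pi_q$, and
$\bar q_{i_0}=1/L$, $\bar q_{j_0}\ge L$. By \eqref{eq:ranges} we can choose $\sigma_{i_0+j}\in(\tau_j,\tau_{j+1})$ for
$j=0,\dots,d$ so that $\rho(\sigma_i)=\bar q_i$ for all $i\in J$. Complete these numbers to a positive
increasing sequence $\sigma_1,\dots,\sigma_I$. Lemma~\ref{lem:block} gives $w$ and $q$ for which $\Phi$ has the
required zeros and $q$ still has ranking $\pi_q$. Lemma~\ref{lem:realize} provides the economy, for any
masses.

\emph{Case (i).} If $\pi_f(i_0)<\pi_f(j_0)$, put
\[
\bar E_i:=\pi_e(i),\qquad\bar F_i:=\Lambda^{2\pi_f(i)-2\pi_f(i_0)-1}.
\]
Otherwise $\pi_e(i_0)>\pi_e(j_0)$, and we put
\[
\bar E_i:=\Lambda^{2\pi_e(i)-2\pi_e(i_0)+1},\qquad\bar F_i:=\pi_f(i).
\]
In both cases take $\Lambda:=IL$. Then $\bar E$ and $\bar F$ have the rankings $\pi_e$ and $\pi_f$, and
\[
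\bar F_{i_0}/\bar E_{i_0}\le1/L,\qquad\bar F_{j_0}/\bar E_{j_0}\ge L .
\]
By \eqref{eq:ranges} we can choose $\sigma_{i_0+j}\in(\tau_j,\tau_{j+1})$ so that
$\sigma_i\rho(\sigma_i)=\bar F_i/\bar E_i$ for all $i\in J$. Complete the sequence $\sigma$ as before, and put
$\bar q_i:=\bar F_i/(\sigma_i\bar E_i)$ for every $i$. Lemma~\ref{lem:block} gives $w$ and $q$ for which $\Phi$ has the
required zeros, with $q$ so close to $\bar q$ that the vector $(\sigma_iq_i\bar E_i)_i$ has ranking $\pi_f$.
Apply Lemma~\ref{lem:realize} with the masses $n_i:=w_i/(\sigma_i\bar E_i)$. The resulting endowments are
\[
e_i=\lambda\bar E_i-h,\qquad f_i=\lambda\sigma_iq_i\bar E_i-h,
\]
and they have the required rankings.
\end{proof}

\begin{remark}[Reassigning sorted endowments]\label{rem:shuffle}
Take a sorted list of endowment vectors and reassign them, moving each by at most $k\ge1$ places in
the patience order. Suppose that types $i<j$ now violate sorting. Their endowments came from places
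$i'>j'$, and so $j\le j'+k\le i'-1+k\le i+2k-1$. Hence $\ell\le2k-1$, and there are at most $4k-1$
equilibria for any $I$. By contrast, moving just one endowment vector from the first place to the
last in a strictly sorted list already gives the largest possible defect, $\ell=I-1$.
\end{remark}

\subsection{Two numerical illustrations}\label{subsec:examples}

In both examples all masses equal one. At $p=1$, formula \eqref{eq:z} reads
$z_i=(F_i-\sigma_iE_i)/(1+\sigma_i)$.

For the first example, let $\gamma=4$ and $a=b=1$, so that $h=4$, and let
\[
\sigma=(1,2,3,9),\qquad e=(1,14,2,21),\qquad f=(21,2,18,211).
\]
The defect is $\ell=3$, the largest possible value. The coefficient test of \citep{LoiMatta2026} also
fails. Indeed
\[
A(r)=268r^3+1982r^2+\cdots,\qquad B(r)=284r^3+2104r^2+\cdots,
\]
and $284\cdot1982-2104\cdot268=-984<0$, so $A/B$ is increasing for large $r$. At $p=1$, however,
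\[
z=(10,-10,1,-1),\qquad(C_1,C_2,C_3)=(10,0,1).
\]
The market clears and no cut is reversed. By Corollary~\ref{cor:unique}, $p=1$ is the only zero of $Z$.

For the second example, let $\gamma=3$ and $b=0$, and let
\[
\sigma=(\tfrac1{16},1,16),\qquad e=(5728,544,1),\qquad f=(1,544,5728).
\]
At $p=1$ we have $z=(-336,0,336)$, so both cuts are reversed and the rule allows five equilibria.
With $t=p^{1/3}$ and $r=t^2$,
\[
A(r)-r^\theta B(r)=153\,(1-3t)(1-2t)(1-t)(2-t)(3-t).
\]
The equilibria are $\frac1{27}$, $\frac18$, $1$, $8$ and $27$. The vector $z$ changes sign only once, so
reversed cuts cannot be replaced in Theorem~\ref{thm:rule} by sign changes of the trades. Nor can
inactive types be ignored. The middle type does not trade at $p=1$, yet without it the economy would
have at most three equilibria.

\section{Economic interpretation of reversed cuts}\label{sec:econ}

In the two-date reading of the model, $p$ is the gross interest rate and $C_k(p)$ is the net
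borrowing of the $k$ least patient types. The marginal propensity to consume at the first date,
$1/(p+\sigma_ip^\eps)$, decreases with patience. A rise in the interest rate transfers income from
borrowers to lenders. Across a cut with $C_k>0$, income moves toward types who spend less of it
today, and this reinforces the fall in current demand. Across a reversed cut, it moves toward types
who spend more of it today, and current demand may rise.

This reasoning is local, and by itself it concerns only the slope of excess demand at $p_0$. In
\eqref{eq:bracket}, the sum inside the bracket, evaluated at $r_0$, is proportional to the aggregate
income effect just described. Proposition~\ref{prop:representation} shows that the same credit flows
control excess demand at all other prices. The remaining primitives enter the density only through
$\omega$. That function is positive, so it always works toward uniqueness, and its shape prevents a single
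reversed cut from supporting more than one additional pair of equilibria.

Multiplicity therefore leaves a trace at every equilibrium, including the stable ones. If an economy
has five equilibria, then at each of them the impatient lend to the patient across at least two
cuts. Sorting implies uniqueness because it makes such lending impossible. More generally, a
reversed cut needs a lender below it and a borrower above it. The least patient lender and the most
patient borrower enclose all the reversed cuts between them. This is why short violations of sorting
in different parts of the population do not accumulate.

\section{Concluding remarks}\label{sec:conclusion}

For two-good economies with a common HARA utility and $\gamma>2$, we have bounded the number of zeros of
excess demand by
\[
2d(p_0)+1\le2\ell_q+1\le2\ell+1 .
\]
The three bounds use, respectively, the reversed cuts at one equilibrium, the ranking of autarky
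prices, and the rankings of endowments. Each is exact for the information it uses: the first for
every set of cuts, the second for every strict ranking, and the third for every pair of strict
rankings when masses may vary.

Two questions within the model are left open. First, the construction in Theorem~\ref{thm:exact}(i)
chooses the masses. When they are required to be equal, the bound $2\ell+1$ still holds, but we have not
determined the exact maximum. Second, when $b>0$ and consumption must be nonnegative, our upper bounds
do not count equilibria at which some type is at a corner. Excess demand is then only piecewise of
the form \eqref{eq:Phi}, and counting such equilibria would require a further argument.

\end{document}
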